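# A Short Proof of the Online Guarantee for Tenant-Grained Request Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**—Tu, Zhao, Xu and Fang proposed the online algorithm PDRA for scheduling tenants' requests on $n$ racks, and stated that it is $[(1-\epsilon),O(\log 3n+\log(1/\epsilon))]$ competitive. We give a short proof for the unchanged algorithm. Summing its price updates bounds the reward, and multiplying them bounds the load. The proof needs no dual program, auxiliary lemma or small-demand approximation. Our load bound is explicit and holds on every input. It has the stated order when the spread $\rho$ of the reward-to-demand ratios and the largest demand-to-capacity ratio $\kappa$ are bounded. The original statement suppresses these quantities, and we show that neither can be dropped for PDRA.

**Index Terms**—Request scheduling, online packing, competitive analysis, posted prices

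## 1 Introduction

A cloud scheduler must accept or reject each tenant's request, and place it on racks, before seeing later requests. Each rack has limited servers, bandwidth and power. Tu et al. [1] study this problem under the name tenant-grained request scheduling (TRS). Their main online result [1, Theorem 10] says that their algorithm PDRA earns a $1-\epsilon$ fraction of the optimal reward while exceeding capacities by a factor of $O(\log 3n+\log(1/\epsilon))$. A reader who wants to check this result faces two difficulties.

The first is the *number of steps*. The analysis constructs a dual linear program. Three lemmas then establish dual feasibility, bound the growth of the dual objective, and relate dual variables to loads by induction. Two exchange theorems justify the list of placements that PDRA examines.

The second is *rigor*. The induction replaces $1+x$ by the larger quantity $e^x$ inside a lower bound, which is only approximately valid and only for small demands. The final step asserts a constant upper bound on the dual variables, which requires an assumption on rewards and demands.

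Both difficulties disappear if we work directly with the update rule. Read PDRA's resource variables as prices. When $a$ units of a resource with capacity $c$ are allocated, its price changes from $\pi$ to $\pi'$, where, for a constant $\eta$,

$$c(\pi'-\pi)=a\pi+\eta a,\qquad\text{or equivalently}\qquad \frac{\pi'+\eta}{\pi+\eta}=1+\frac ac .$$

The first form telescopes as a sum and the second as a product. The contributions of this paper are the following.

1) From these two forms we prove that PDRA earns at least $OPT/(1+\epsilon)$, with an explicit load bound on every input. If each placement fits into the empty cloud, every load is at most $1+\log_2(1+3n\rho/\epsilon)$ times its capacity, where $\rho$ is the spread of the reward-to-demand ratios.
2) We show that a term logarithmic in $\rho$ is necessary for every deterministic online algorithm, even with one rack and unit rewards. The constant in [1, Theorem 10] must therefore depend on the data.

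The ingredients are familiar from posted-price auctions [5], [6], [7]. The contribution is a shorter and exact analysis of PDRA, and we claim no new general technique.

Section 2 gives the model. Section 3 describes and analyzes the algorithm. Section 4 compares the proof with earlier ones, and Section 5 concludes.

## 2 Preliminaries

### 2.1 System Model

There are $n$ racks, each providing one service. Let $\mathcal K_s$ be the set of racks that provide service $s$. Rack $k$ has $C_k$ servers, bandwidth $B_k$ and power $E_k$. We list these $3n$ positive capacities in one vector $c=(c_i)$ and call each index $i$ a *resource*.

Requests $r=1,\dots,m$ arrive in order. Request $r$ offers a reward $w(r)>0$. For each service $s$ that it requires, it asks for $p_s(r)\ge1$ servers, bandwidth $b_s(r)\ge0$ and power $e_s(r)\ge0$.

A *scheduling scheme* distributes the $p_s(r)$ servers among the racks of $\mathcal K_s$, for each required $s$. A rack that supplies $I$ of these servers also supplies bandwidth $Ib_s(r)/p_s(r)$ and power $Ie_s(r)/p_s(r)$. We identify a scheme with its demand vector $a\in\mathbb R_{\ge0}^{3n}$, and write $D_r$ for the set of schemes of request $r$.

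### 2.2 Definition of the Online Problem

An *option* for request $r$ is either a pair $(w(r),a)$ with $a\in D_r$, or the pair $(0,\mathbf 0)$, which means rejection. A *schedule* selects one option $(w^r,a^r)$ for each request. Its reward is $\sum_r w^r$ and its load vector is $L=\sum_r a^r$. Let $OPT$ be the largest reward of a schedule with $L\le c$. This is the program in [1, Eq. (5)].

**Definition 1 ([1]).** *An online algorithm is $[\zeta,\gamma]$ competitive if its reward is at least $\zeta\cdot OPT$ and its load satisfies $L\le\gamma c$.*

Table 1 lists the parameters of the input. The maxima range over all requests $r$, schemes $a\in D_r$ and resources $i$ with $a_i>0$. As in [1], PDRA is given $F^*$. The other parameters appear only in the analysis.

TABLE 1. Key Notations

| Parameter | Description |
|---|---|
| $F^*=\max a_i/w(r)$ | the largest demand per unit of reward, as in [1, Eq. (7)] |
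| $G=\max w(r)/a_i$ | the largest reward per unit of demand |
| $\rho=F^*G$ | the spread of the reward-to-demand ratios |
| $\kappa\ge\max a_i/c_i$ | any upper bound on the demand-to-capacity ratios |

## 3 Online Algorithm Description

### 3.1 Algorithm Description

PDRA keeps a price for each resource. The three prices of rack $k$ are called $\beta_k,\delta_k,\theta_k$ in [1]. We write $\pi^r$ for the price vector after request $r$.

**Algorithm 1.** PDRA [1], in vector notation

**Step 1.** Set $\pi^0=\mathbf 0$ and $\eta=\epsilon/(3nF^*)$.

**Step 2.** When request $r$ arrives, choose an option $(w^r,a^r)$ that maximizes the *profit* $w-a\cdot\pi^{r-1}$, rejecting if the maximum is zero. Then, for every $i$, set

$$\pi_i^r=\pi_i^{r-1}\Big(1+\frac{a_i^r}{c_i}\Big)+\eta\,\frac{a_i^r}{c_i}.\tag{1}$$

The profit is Eq. (8) of [1], and (1) collects its Eqs. (9)–(11). Prices are nonnegative and never decrease.

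### 3.2 Construction of the Scheduling Scheme Set

In [1], Step 2 searches a shortlist of schemes. Each server taken from rack $k\in\mathcal K_s$ costs

$$q_{k,s}=\beta_k+\frac{b_s(r)}{p_s(r)}\,\delta_k+\frac{e_s(r)}{p_s(r)}\,\theta_k .$$

The shortlist consists of the schemes that use only the $p_s(r)$ cheapest racks for each service and never take more servers from a dearer rack than from a cheaper one. It therefore contains a scheme that puts each service entirely on a cheapest rack. Cost is linear, so this scheme has the largest profit among all schemes. Searching the shortlist thus implements Step 2 with $D_r$ equal to the set of all schemes.

### 3.3 Performance Analysis of PDRA

**Theorem 1.** *For every $\epsilon\in(0,1)$ and every input, the reward $ALG$ and the load $L$ of PDRA satisfy*

$$ALG\ge\frac{OPT}{1+\epsilon}\ge(1-\epsilon)\,OPT,\qquad 
\frac{L_i}{c_i}\le\kappa+\kappa\log_{1+\kappa}\Big(1+\frac{3n\rho}{\epsilon}\Big)\quad\text{for all } i .$$

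*In particular, for bounded $\rho$ and $\kappa$, PDRA is $[(1-\epsilon),O(\log 3n+\log(1/\epsilon))]$ competitive.*

**Proof.** *Reward.* By (1), $c_i(\pi_i^r-\pi_i^{r-1})=a_i^r\pi_i^{r-1}+\eta a_i^r$. Sum over $i$ and $r$. Since $\eta\sum_i a_i^r\le\eta\cdot3nF^*w^r=\epsilon w^r$, we get

$$c\cdot\pi^m\le\sum_r a^r\cdot\pi^{r-1}+\epsilon\,ALG.\tag{2}$$

Let $(\hat w^r,\hat a^r)$ be the options of an optimal schedule. Then $\sum_r\hat a^r\le c$, and $\mathbf 0\le\pi^{r-1}\le\pi^m$. Since PDRA maximizes the profit of each request,

$$OPT-c\cdot\pi^m\le\sum_r\big(\hat w^r-\hat a^r\cdot\pi^{r-1}\big)\le ALG-\sum_r a^r\cdot\pi^{r-1}.\tag{3}$$

Adding (2) and (3) gives $OPT\le(1+\epsilon)ALG$.

*Load.* Suppose $L_i>0$, and let $r$ be the last request with $a_i^r>0$. Its profit was nonnegative, so $\pi_i^{r-1}\le w^r/a_i^r\le G$. By (1), each request $t$ multiplies $\pi_i+\eta$ by $1+a_i^t/c_i$. Moreover, $1+x\ge(1+\kappa)^{x/\kappa}$ on $[0,\kappa]$, because the right side is convex and the two sides agree at both endpoints. Hence

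$$1+\frac G\eta\ \ge\ \frac{\pi_i^{r-1}+\eta}{\eta}\ =\ \prod_{t<r}\Big(1+\frac{a_i^t}{c_i}\Big)\ \ge\ (1+\kappa)^{(L_i-a_i^r)/(\kappa c_i)}.\tag{4}$$

Take logarithms, and use $a_i^r\le\kappa c_i$ and $G/\eta=3n\rho/\epsilon$. □

*Competitive ratio.* If every scheme fits into the empty cloud, we may take $\kappa=1$, and the load factor is at most $1+\log_2(1+3n\rho/\epsilon)$. This has the stated order even when $\rho$ is polynomial in $n/\epsilon$.

Nothing is lost against the explicit expression in [1]. The proof uses $G$ only as an upper bound on a price. Whenever the price bound $1+F^*$ asserted in [1] holds, it may replace $G$. As $\kappa\to0$, our bound then tends to $\ln\big(1+3nF^*(1+F^*)/\epsilon\big)$, which is exactly the expression obtained there by approximation.

*Algorithm Running Example.* Take one rack with $c=(1,1,1)$, and let $\epsilon=0.3$. Each request has reward $1$ and demand $(1,1,1)$, so $\eta=0.1$. The first four requests face total costs $0$, $0.3$, $0.9$ and $2.1$. PDRA accepts three and rejects the rest. Inequality (2) reads $2.1\le1.2+0.9$, and the load factor is $3\le1+\log_2 11$.

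### 3.4 Discussion

The proof of Theorem 1 does not depend on this subsection.

*Dependence on the data.* The statement in [1] mentions neither $\rho$ nor $\kappa$. It is false if its hidden constant is read as absolute, or as a function of $F^*$ alone.

**Proposition 2.** *Let $J,M\ge1$ be integers. There is an input with one rack, unit rewards, $F^*=1$, $\kappa=1/M$ and $\rho=2^{J-1}$ with the following property. Every deterministic online algorithm that earns at least $(1-\epsilon)OPT$ on each prefix ends with a load factor of at least $(1-\epsilon)J/2$.*

**Proof.** Give the rack bandwidth $M$, and server and power capacities $2^JM$. In phase $j=0,\dots,J-1$, present $2^jM$ requests, each needing one server, one unit of power and bandwidth $2^{-j}$. Each phase is feasible on its own. If the algorithm accepts $A_l$ requests in phase $l$, it must therefore satisfy

$$\sum_{l\le j}A_l\ge(1-\epsilon)2^jM\qquad\text{for every }j.$$

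Multiplying by $2^{-j}$ and summing over $j$ gives $2\sum_l2^{-l}A_l\ge(1-\epsilon)JM$. The sum $\sum_l2^{-l}A_l$ is the bandwidth load. □

Dependence on $\kappa$ is also necessary for PDRA if oversized schemes are allowed. On one rack with unit capacities, a first request with reward $K\in\mathbb N$ and demand $(K,K,K)$ sees zero prices and is accepted. The load factor is then $K$, although $\rho=1$. Removing oversized schemes from every $D_r$ leaves $OPT$ unchanged and permits $\kappa=1$.

*Requests that finish.* The release rules [1, Eqs. (13)–(15)] divide $\pi_i+\eta$ by the factor that the finished request contributed. Thus $(\pi_i+\eta)/\eta$ is always the product of the factors of the active requests. Apply the load argument to the most recently accepted active user of resource $i$. All other active users were present when it arrived, so the load bound holds at every moment.

The reward bound also survives: in (2) and (3), replace $\pi^m$ by the vector of total price increases. The benchmark is still the $OPT$ of Section 2.2, as in [1]. We make no claim against a schedule that reuses released capacity.

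*The offline bound.* The separate offline result [1, Theorem 4] already has a short argument, which we recall. Each rack keeps one counter per resource. A placed one-server request adds its largest normalized demand, at most $1/h$ by the definition of $h$, to the corresponding counter, and it is placed only if that counter is below $1$. Each normalized load is at most the sum of the three counters, hence at most $3(1+1/h)$. This bounds the load of the requests that get placed, and we claim no improvement to it.

## 4 Related Works

Exponential costs for online admission control go back to Awerbuch, Azar and Plotkin [2]. Buchbinder and Naor [3] developed the primal-dual treatment of online routing and packing that underlies the analysis in [1]. Guo, Pang and Walid [8] combine multiplicative and primal-dual updates for network function chains, and prove a lower bound on resource violation. Niazadeh and Udwani [9] give a recent account of primal-dual frameworks.

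The simplest complete analysis of a comparable algorithm that we know is that of Even, Medina, Schaffrath and Schmid [4, Theorem 2]. It obtains half of the optimum with logarithmic overload. It assumes that demands fit the capacities and that rewards and nonzero demands are at least one, and its bound depends on the largest reward and demand. That proof sets up a pair of linear programs, maintains a variable for each request, checks feasibility and compares the two objectives. It then proves an exponential lower bound on prices by induction and estimates the prices after an update. Here, (2) and (3) replace the linear programs and their bookkeeping. The exact product in (4), stopped before the last update, replaces both the inductive estimate and the estimate after the update.

The ideas behind these lines come from posted-price auctions. Inequality (3) is the standard comparison of buyers' utilities, as in the structural lemma of Blum, Gupta, Mansour and Sharma [6, Lemma 2.1]. It can also be viewed as weak duality at a single price vector. Bounding sales by the point at which a multiplicative price exceeds every buyer's value appears in Bartal, Gonen and Nisan [5] and in the overselling algorithm of Krysta and Vöcking [7]. Applying the lemma of [6] requires a separate estimate relating profit to final prices, and its applications there carry an additive loss. For PDRA that estimate is just the sum of the updates, and its error term is already at most $\epsilon\,ALG$.

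## 5 Conclusion

The online guarantee for tenant-grained request scheduling follows from one recurrence, summed for the reward and multiplied for the load. The resulting bounds hold for the original algorithm on every input. They give the competitive ratio stated in [1] when $\rho$ and $\kappa$ are bounded, and neither parameter can be removed from the bound for PDRA.
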